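\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}
\title{Real numerical shadow of an arbitrary matrix\\ and its polynomial pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The real numerical shadow of a matrix $A$ of order $N$ is the distribution of $u^\T Au$ for a uniformly distributed unit vector $u\in\R^N$. For a real symmetric $A$ with simple spectrum its density is known to be an alternating sum of integrals, polynomial on every second interval if $N$ is even. We extend this result to the joint shadow of $m$ real symmetric matrices, which need not commute; the case $m=2$ covers all complex matrices. At every noncritical point the density is expressed through a determinant. For $N>2m$, under an integrability condition satisfied by almost all tuples, it is again an alternating sum of real integrals. A nonzero polynomial piece can occur only for even $N$ and has degree at most $N/2-m-1$. For every complex matrix of even order $N\geq4$ we find all polynomial pieces, by a necessary and sufficient condition on the inertia of a pencil. For generic $m$--tuples of even order $N\geq m+2$ they occur exactly where a real intersection of quadrics is rationally homologous to zero in its complexification.
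\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $A$ be a complex matrix of order $N\geq2$. The values $\langle u|A|u\rangle$ taken on unit vectors $u\in\C^N$ fill its {\sl numerical range}. If $u$ is drawn uniformly from the sphere, their distribution is the {\sl numerical shadow} \cite{Shd1}, or {\sl numerical measure} \cite{GS}, of $A$. Drawing $u$ from the unit sphere of $\R^N$ instead, one obtains the {\sl real shadow} $\mathcal{P}^{\R}_A$ \cite{restr}.

The main theorem of Dunkl, Gawron, Pawela, Pucha{\l}a and \.Zyczkowski \cite{DGPPZ} concerns a real symmetric matrix with eigenvalues $a_1<\dots<a_N$, where $N>2$. It states that on $(a_1,a_N)$ the real shadow has the density
\begin{equation}\label{eq:old}
f(x)=\frac{N-2}{2\pi}\sum_{j=0}^{\lfloor N/2\rfloor-1}(-1)^j
\int_{J_j}\frac{(s-x)^{N/2-2}}{\prod_{l}|s-a_l|^{1/2}}\,ds ,
\end{equation}
where $J_j=(a_{N-2j-1},a_{N-2j})\cap(x,\infty)$. As a consequence, for even $N$ the density is a polynomial on every second interval between the eigenvalues. This one--dimensional distribution also has a long history in statistics, starting with von Neumann \cite{vN} and Koopmans \cite{Ko}. Repeated eigenvalues and general Dirichlet parameters are covered by the theory of Dirichlet means \cite{CR} -- see also \cite{Hi}.

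The real shadow of a general matrix lives in the plane. It is the joint distribution of two real quadratic forms which cannot be diagonalized in a common orthonormal basis, so Dirichlet distributions do not apply. In \cite{restr} it was studied through moments and sampling. Statisticians have exact results for certain commuting forms \cite{Qu} and saddlepoint approximations for noncommuting ones \cite{BP}.

More is known for complex states. Gallay and Serre \cite{GS} recovered the complex shadow of any matrix from its Radon transform. They showed that it is a polynomial in the regions from which the Kippenhahn curve has the maximal number of tangents. These regions are the lacunas of a hyperbolic system \cite{BY}, since the complex shadow is a section of the fundamental solution of a hyperbolic determinant $P$ -- see \cite{Je} for several Hermitian matrices. The real shadow corresponds instead to the Riesz kernel of $P^{-1/2}$ \cite{KMS}, and the residues of the complex case are replaced by periods.

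It is convenient to work with any number of matrices.

\begin{definition}
Let $H=(H_1,\dots,H_m)$ be real symmetric matrices of order $N$. Their joint real shadow $\mathcal{P}^{\R}_H$ is the image of the uniform probability measure on $S^{N-1}$ under the map
\begin{equation}
\Phi(u)=(u^\T H_1u,\dots,u^\T H_mu)\in\R^m .
\end{equation}
\end{definition}

For a complex matrix we write $\frac12(A+A^\T)=H_1+\ii H_2$ and identify $\C$ with $\R^2$. Then $\mathcal{P}^{\R}_A=\mathcal{P}^{\R}_{(H_1,H_2)}$.

Our aim is to extend to this setting both formula (\ref{eq:old}) and the description of polynomial pieces, and to make the latter an equivalence. The tools are classical. Plane waves and the homological view of lacunas come from the work of Herglotz, Petrovsky and Leray, as presented in \cite{ABG}. The inertia of a pencil is a standard invariant of two real quadrics \cite{Le,Kr}. The use of monodromy to exclude algebraic behavior follows Vassiliev \cite{Va}.

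Sec.~\ref{sec:prelim} fixes the notation. In Sec.~\ref{sec:pde} we derive differential equations for the density, which exclude polynomial pieces for odd $N$ and bound their degree for even $N$. The density is computed in Theorem~\ref{th:main} of Sec.~\ref{sec:shadow}. The central result, Theorem~\ref{th:plane} of Sec.~\ref{sec:plane}, lists the polynomial pieces for every complex matrix of even order $N\geq4$. A criterion for generic $m$--tuples is proved in Sec.~\ref{sec:higher}, and Sec.~\ref{sec:ent} applies the results to maximally entangled states of two qubits. Two estimates are postponed to \ref{sec:proofs}.

\section{Chambers and plane waves}\label{sec:prelim}

Throughout we set $k:=N/2$ and
\begin{equation}
M_x(\eta):=\sum_{j=1}^m\eta_j\,(x_jI-H_j),\qquad x,\eta\in\R^m ,
\end{equation}
so that $u^\T M_x(\eta)u=\eta\cdot(x-\Phi(u))$ for a unit vector $u$. The number of negative eigenvalues of a real symmetric matrix $B$ is denoted by $\nu(B)$. If a matrix has no eigenvalue in $(-\infty,0]$, the power $-1/2$ of its determinant means the product of the principal values of this power of its eigenvalues.

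Let $\Sigma$ be the set of critical values of $\Phi$. A point $x$ belongs to $\Sigma$ exactly when $\Phi(u)=x$ and $M_x(\omega)u=0$ for some unit vectors $u$ and $\omega$. The set $\Sigma$ is compact and has measure zero, and for $m=1$ it is the spectrum. The components of $\R^m\setminus\Sigma$ will be called {\sl chambers}. Over a chamber $\Phi$ is a proper submersion, so the shadow has there a smooth density $f$. Either the chamber lies in the range of $\Phi$ and $f>0$ on it, in which case we call it {\sl inner}, or it misses the range and $f=0$.

If there is an inner chamber, the critical points form a proper analytic subset of the sphere. The shadow is then absolutely continuous, and $f$ describes all of it. For $m=2$ and $N\geq3$ the range is convex \cite{Br}, so this happens unless $I,H_1,H_2$ are linearly dependent. In the dependent case the shadow is an affine image of one with $m=1$.

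For $m=2$ and a fixed $x$ we abbreviate
\begin{equation}
M(\theta):=M_x(\cos\theta,\sin\theta),\qquad p(\theta):=\det M(\theta),\qquad \nu(\theta):=\nu(M(\theta)).
\end{equation}
Away from the zeros of $p$ one has $\nu(\theta+\pi)=N-\nu(\theta)$.

\begin{lemma}\label{lem:zeros}
Let $m=2$ and $x\notin\Sigma$, and suppose that $\ker M(\theta_0)$ has dimension $\kappa>0$ for a real $\theta_0$. Then the $\kappa$ eigenvalues of $M(\theta)$ which vanish at $\theta_0$ have there nonzero derivatives of the same sign. In particular $p$ has a zero of order $\kappa$, at which $\nu$ jumps by $\pm\kappa$.
\end{lemma}

\begin{proof}
The matrices $M(\theta_0)$ and $M'(\theta_0)$ have the same span as $x_1I-H_1$ and $x_2I-H_2$. A unit vector $u\in\ker M(\theta_0)$ with $u^\T M'(\theta_0)u=0$ would therefore be a critical point with $\Phi(u)=x$. Hence $M'(\theta_0)$ is definite on the kernel. By Rellich's theorem \cite{Ka} the eigenvalues $\lambda_l$ and orthonormal eigenvectors $u_l$ can be chosen analytic near $\theta_0$, and then $\lambda_l'=u_l^\T M'u_l$.
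\end{proof}

Return to an arbitrary $m$. Let $\mathcal{E}$ denote the expectation over $u$, and let $d\omega$ be the surface measure on $S^{m-1}$ (the counting measure if $m=1$). For $a,s>0$ put
\begin{equation}\label{eq:Ga}
G_a(x,s):=\frac{\Gamma(a)}{(2\pi)^m}\int_{S^{m-1}}
\mathcal{E}\Big[\big(s+\ii\,\omega\cdot(x-\Phi(u))\big)^{-a}\Big]\,d\omega .
\end{equation}
Two values of $a$ are special. In polar coordinates the Poisson kernel reads
\[
\frac1{(2\pi)^m}\int_{\R^m}e^{-s|\xi|-\ii\xi\cdot y}\,d\xi
=\frac{\Gamma(m)}{(2\pi)^m}\int_{S^{m-1}}(s+\ii\,\omega\cdot y)^{-m}\,d\omega .
\]
Thus $G_m$ is the Poisson integral of the shadow, and for every multi--index $\alpha$
\begin{equation}\label{eq:poisson}
\partial^\alpha f(x)=\lim_{s\to0_+}\partial_x^\alpha G_m(x,s),\qquad x\notin\Sigma .
\end{equation}
Next, for a real symmetric $B$ integrate $\pi^{-k}\exp(-g^\T(sI+\ii B)g)$ over $g\in\R^N$, once in polar coordinates and once in an eigenbasis of $B$. The result is the familiar identity $\mathcal{E}[(s+\ii u^\T Bu)^{-k}]=\det(sI+\ii B)^{-1/2}$, so
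\begin{equation}\label{eq:Gk}
G_k(x,s)=\frac{\Gamma(k)}{(2\pi)^m}\int_{S^{m-1}}\det\big(sI+\ii M_x(\omega)\big)^{-1/2}\,d\omega .
\end{equation}

\begin{lemma}\label{lem:bounded}
For $x\notin\Sigma$ and $a>0$ the function $s\mapsto G_a(x,s)$ is bounded on $(0,\infty)$.
\end{lemma}

We will also use the condition
\begin{equation}\label{eq:int}
\int_{\R^m}\big|\det(I+M_x(\eta))\big|^{-1/2}\,d\eta<\infty .
\end{equation}

\begin{lemma}\label{lem:int}
Let $N>2m$. For each $x$, condition (\ref{eq:int}) holds for almost all tuples $H$. If $m\leq2$ and $\sum_j\omega_jH_j$ has simple spectrum for every real $\omega\neq0$, then it holds for all $x\notin\Sigma$.
\end{lemma}

Both lemmas are proved in \ref{sec:proofs}.

\section{Differential equations for the density}\label{sec:pde}

For one matrix with simple spectrum the density solves an ordinary differential equation of order $N-1$ \cite{DGPPZ}. The following system plays the same role for every tuple. Let
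\[
P(\xi):=\det(\xi_0I+\xi_1H_1+\dots+\xi_mH_m),\qquad P_j:=\partial P/\partial\xi_j ,
\]
and for $y=(y_0,y')\in(0,\infty)\times\R^m$ put $F(y):=y_0^{\,k-m-1}f(y'/y_0)$.

\begin{proposition}
Wherever $y'/y_0\notin\Sigma$,
\begin{equation}\label{eq:pde}
y_j\,P_0(\partial_y)F=y_0\,P_j(\partial_y)F,\qquad 1\leq j\leq m .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu$ be the image of the measure $\pi^{-k}dg$ on $\R^N$ under the map $g\mapsto(g^\T g,g^\T H_1g,\dots,g^\T H_mg)$. Polar coordinates show that $\mu$ has the density $F/\Gamma(k)$ on the set in question. For $\xi$ near $(1,0,\dots,0)$ its Laplace transform is a Gaussian integral, equal to $P(\xi)^{-1/2}$. The distributions $P_0(\partial)(y_j\mu)$ and $P_j(\partial)(y_0\mu)$ therefore have the same Laplace transform $\frac12P_0P_jP^{-3/2}$, and so they coincide. Moving $y_j$ and $y_0$ to the left produces in both the same additional term $(\partial_{\xi_0}\partial_{\xi_j}P)(\partial)\mu$, which cancels.
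\end{proof}

The degree of a rational function is the degree of its numerator minus that of its denominator.

\begin{corollary}\label{cor:degree}
If $f$ agrees on a nonempty open set with a nonzero rational function of degree $d$, then $N$ is even and $d\leq N/2-m-1$.
\end{corollary}

\begin{proof}
Put $c=k-m-1-d$. Then $F=y_0^{\,c}\rho(y)$ on an open set, where $\rho$ is rational and has neither a zero nor a pole along the whole hyperplane $y_0=0$. Equation (\ref{eq:pde}), multiplied by $y_0^{N-1-c}$, is an identity between rational functions, and we may restrict it to this hyperplane. Both $P_0$ and $P_1$ have degree at most $N-1$, and the coefficient of $\xi_0^{N-1}$ in $P_0$ is $N$. For $j=1$ we get
\[
N\,c(c-1)\cdots(c-N+2)\,y_1\,\rho(0,y')=0 .
\]
Hence $c$ is a nonnegative integer.
\end{proof}

The bound is attained for every even $N>2m$. Indeed, take diagonal matrices whose joint eigenvalues are the vertices of an $m$--simplex, with multiplicities $N-2m,2,\dots,2$. The shadow is then the Dirichlet distribution with parameters $k-m,1,\dots,1$.

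The corollary also decides a point raised in \cite[Sec.~3.1]{restr}. For the diagonal matrix formed by the fifth roots of unity, the sampled real shadow appears there to be uniform on the inner pentagon. Since $N=5$ is odd, the density is not constant on any open part of this pentagon.

\section{The real shadow}\label{sec:shadow}

By (\ref{eq:poisson}) the density is obtained from $G_m$, while (\ref{eq:Gk}) gives $G_k$. Passing from one to the other leads to the following extension of (\ref{eq:old}). Its first part is a Fourier inversion of a standard type. The other two parts make the geometry visible.

\begin{theorem}\label{th:main}
Let $H_1,\dots,H_m$ be arbitrary real symmetric matrices of order $N$, let $k=N/2$ and let $x\notin\Sigma$.
\begin{enumerate}
\item[(i)] For any integer $r\geq0$ such that $b:=k+r-m>0$,
\begin{equation}\label{eq:main1}
f(x)=\frac1{\Gamma(b)}\int_0^\infty s^{b-1}\,(-\partial_s)^rG_k(x,s)\,ds ,
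\end{equation}
where $G_k$ is the determinantal integral (\ref{eq:Gk}).
\item[(ii)] If $N>2m$ and (\ref{eq:int}) holds, then
\begin{equation}\label{eq:main2}
f(x)=\frac{2\,\Gamma(k)}{(2\pi)^m\,\Gamma(k-m)}\sum_{j\in\mathbb{Z}}(-1)^j
\int_{D_{m+2j}}\frac{d\eta}{|\det(I+M_x(\eta))|^{1/2}},
\end{equation}
where $D_l:=\{\eta\in\R^m:\ \eta_1>0,\ \nu(I+M_x(\eta))=l\}$.
\item[(iii)] If $N\geq2m$ is even and $q$ is a homogeneous polynomial of degree $k-m$, then
\begin{equation}\label{eq:main3}
q(\partial)f(x)=\frac{\ii^{\,m-N}\,\Gamma(k)}{(2\pi)^m}\lim_{s\to0_+}
\int_{S^{m-1}}q(\omega)\det\big(M_x(\omega)-\ii sI\big)^{-1/2}\,d\omega .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\operatorname{Re}w>0$ the beta integral gives
\[
\Gamma(m)\,w^{-m}=\frac{\Gamma(m+b)}{\Gamma(b)}\int_0^\infty s^{b-1}(w+s)^{-m-b}\,ds .
\]
Inserting this in (\ref{eq:Ga}), we obtain for $\varepsilon>0$
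\[
G_m(x,\varepsilon)=\frac1{\Gamma(b)}\int_0^\infty s^{b-1}G_{m+b}(x,\varepsilon+s)\,ds .
\]
By Lemma~\ref{lem:bounded} and the trivial estimate, $|G_{m+b}(x,\varepsilon+s)|\leq C\min(1,s^{-m-b})$, so we may let $\varepsilon\to0_+$ under the integral. It remains to note that $-\partial_sG_a=G_{a+1}$ and $m+b=k+r$.

(ii) For $\operatorname{Im}w>0$ define
\[
K(w):=w^m\int_{\eta_1>0}\det\big(I+wM_x(\eta)\big)^{-1/2}\,d\eta .
\]
If $w$ stays in a compact subset of the upper half--plane, then $|1+w\lambda|\geq c\,|1+\lambda|$ for all real $\lambda$, with some $c>0$. By (\ref{eq:int}) the integral converges absolutely and $K$ is holomorphic. Scaling $\eta$ shows that $K(tw)=K(w)$ for $t>0$, so $K$ is constant.

Take $r=0$ in (\ref{eq:main1}) and substitute $\eta=\omega/s$. The half--spaces $\eta_1>0$ and $\eta_1<0$ give conjugate contributions, and therefore
\[
f(x)=\frac{2\,\Gamma(k)}{(2\pi)^m\,\Gamma(k-m)}\operatorname{Re}\big(\ii^{-m}K(\ii)\big).
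\]
We evaluate $K(\ii)=K(e^{\ii\varphi})$ by letting $\varphi\to0_+$. For $0<\varphi\leq\pi/2$ and real $\lambda$ one has $|1+e^{\ii\varphi}\lambda|\geq|1+\lambda|/\sqrt2$, so dominated convergence applies. The factor $(1+e^{\ii\varphi}\lambda)^{-1/2}$ tends to $|1+\lambda|^{-1/2}$ if $1+\lambda>0$, and to $\ii\,|1+\lambda|^{-1/2}$ if $1+\lambda<0$. Hence
\[
K(\ii)=\sum_{l=0}^N\ii^{\,l}\int_{D_l}\big|\det(I+M_x(\eta))\big|^{-1/2}\,d\eta ,
\]
and only the terms with $l\equiv m\pmod2$ contribute to the real part.

(iii) The derivative $\partial/\partial x_j$ raises $a$ by one in (\ref{eq:Ga}) and inserts the factor $-\ii\omega_j$. Thus $q(\partial)G_m$ is given by (\ref{eq:Gk}) with the additional factor $(-\ii)^{k-m}q(\omega)$ under the integral. For a real symmetric $B$ one has $\det(sI+\ii B)^{-1/2}=\ii^{-k}\det(B-\ii sI)^{-1/2}$. The claim now follows from (\ref{eq:poisson}).
\end{proof}

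Let $m=1$ and let $H_1$ have simple spectrum. The substitution $\eta=1/(s-x)$ turns $I+M_x(\eta)$ into $(sI-H_1)/(s-x)$ and the set $D_{1+2j}$ into $J_j$. So (\ref{eq:main2}) becomes exactly (\ref{eq:old}). For $m=2$ the intervals between eigenvalues are replaced by plane regions bounded by the curve $\det(I+M_x(\eta))=0$.

\section{Polynomial pieces in the plane}\label{sec:plane}

In this section $A$ is an arbitrary complex matrix, so $m=2$. Odd orders are settled by Corollary~\ref{cor:degree}, and we assume that $N=2k\geq4$ is even.

Fix $x\notin\Sigma$. A real zero of $p$ is called {\sl rising} or {\sl falling} according to whether $\nu(\theta)$ increases or decreases there. Let $\gamma$ be a real interval of length $2\pi$, whose ends are not zeros, indented by small semicircles so as to pass above the rising zeros and below the falling ones. For a binary form $q$ we write $q(\theta)=q(\cos\theta,\sin\theta)$.

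\begin{proposition}\label{prop:hyper}
There is a continuous branch of $p^{-1/2}$ along $\gamma$ which equals $\ii^{\,\nu}|p|^{-1/2}$ on the real parts of $\gamma$. With this branch, for every real binary form $q$ of degree $k-2$,
\begin{equation}\label{eq:hyper}
q(\partial)f(x)=\frac{(-1)^{k-1}(k-1)!}{4\pi^2}\,L(q),\qquad
L(q):=\operatorname{Re}\int_\gamma\frac{q(\theta)\,d\theta}{\sqrt{p(\theta)}} .
\end{equation}
\end{proposition}

\begin{proof}
At a rising zero the vanishing eigenvalues have negative derivatives, by Lemma~\ref{lem:zeros}. Their analytic continuations therefore satisfy $\operatorname{Im}\lambda_l(\theta)\leq0$ in a small closed upper half--disc, while the other eigenvalues stay away from zero. For small $s>0$ the function $\det(M(\theta)-\ii sI)$ thus has no zero in this half--disc. At a falling zero the same holds in a lower half--disc. By Cauchy's theorem the path in (\ref{eq:main3}) can be replaced by $\gamma$, and there the integrand converges uniformly as $s\to0_+$. On the real parts each negative eigenvalue contributes a factor $\ii$ to the limit. We may take the real part because $q(\partial)f$ is real.
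\end{proof}

The derivatives of order $N/2-2$ of the density are thus complete hyperelliptic integrals. We now decide when they all vanish.

An {\sl arc} is an interval between two consecutive real zeros of $p$. It is {\sl even} or {\sl odd} according to the parity of $\nu$ on it, that is, according to whether $p>0$ or $p<0$. It is {\sl turning} if one of its ends is rising and the other is falling. The turning arcs are the local extrema of $\nu$.

\begin{theorem}\label{th:plane}
Let $A$ be any complex matrix of even order $N\geq4$, let $U$ be a chamber of its real shadow and let $x\in U$. The following statements are equivalent.
\begin{enumerate}
\item[(1)] The density $f$ is a polynomial on some nonempty open subset of $U$.
\item[(2)] On the whole of $U$ it is a polynomial of degree at most $N/2-3$ (zero if $N=4$).
\item[(3)] All its derivatives of order $N/2-2$ vanish at the single point $x$.
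\item[(4)] At $x$ one of the following holds:
\begin{enumerate}
\item[(a)] $N\equiv2\pmod4$ and $p$ has no real zero;
\item[(b)] $p$ has $N$ zeros in $[0,\pi)$, counted with multiplicity, and every turning arc is even.
\end{enumerate}
\end{enumerate}
\end{theorem}

If $p$ has no real zero, then $\nu$ is constant and equal to $k$. Condition (a) therefore means that $p<0$ everywhere. By (\ref{eq:hyper}), statement (3) says that the functional $L$ vanishes. We first prove that this is equivalent to (4).

\subsection{Sufficiency of condition (4)}

In case (a) the path is real and the integrand is purely imaginary, so $L=0$.

In case (b) write $p(\theta)=e^{-\ii N\theta}S(e^{2\ii\theta})$ with a polynomial $S$ of degree at most $N$. It has $N$ zeros on the unit circle, hence none in the open disc. So
\[
g(\theta):=e^{\ii k\theta}S(e^{2\ii\theta})^{-1/2}
\]
is a holomorphic $2\pi$--periodic branch of $p^{-1/2}$ in the upper half--plane, and $qg=O(e^{-2\operatorname{Im}\theta})$ as $\operatorname{Im}\theta\to\infty$. Let $\gamma_+$ be the path which passes above all the zeros. Shifting it upwards we find $\int_{\gamma_+}qg\,d\theta=0$.

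Turning arcs exist, because $\nu$ is periodic and not constant. Let $\gamma$ start in one of them, and cut it at one point of each of the others. On each piece all indentations lie on the same side. Reflect in the real axis the pieces indented downwards, and replace the branch $w(\theta)$ of $p^{-1/2}$ on them by $\overline{w(\bar\theta)}$. This conjugates their integrals and so preserves $L(q)$. The branch is real at the cuts, since the turning arcs are even. The pieces therefore join to a continuous branch of $p^{-1/2}$ along $\gamma_+$, which must be $\pm g$. Hence $L(q)=0$.

\subsection{Necessity of condition (4)}

Suppose that neither (a) nor (b) holds. We construct a form $q$ with $L(q)\neq0$. If $p$ has no real zero, then $k$ is even and $q=(\cos^2\theta+\sin^2\theta)^{(k-2)/2}$ will do. Assume from now on that there are real zeros.

We round $\nu$ to a step function $\tilde\nu$ with even values. On even arcs put $\tilde\nu=\nu$. Divide each odd arc at its midpoint, and on each half put $\tilde\nu=\nu\pm1$, rounding towards the value of $\nu$ on the arc adjacent to that half. Then $\tilde\nu(\theta+\pi)=N-\tilde\nu(\theta)$. The jumps of $\tilde\nu$ have the following absolute values:
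\begin{itemize}
\item $\kappa-e$ at a zero of order $\kappa$ adjacent to $e\in\{0,1,2\}$ odd arcs;
\item $2$ at the midpoint of an odd arc which is not turning;
\item $0$ at the midpoint of an odd turning arc.
\end{itemize}
Denote the jump at $\tau$ by $j_\tau$ and set $2h=\sum_{\tau\in[0,\pi)}|j_\tau|$. Let $z$ be the number of zeros, with multiplicity, and $t$ the number of odd turning arcs, both counted modulo $\pi$. The list gives $2h=z-2t$. Since (b) fails, $h<k$. All jumps and all values of $\tilde\nu$ are even, so
\[
2h\equiv\tilde\nu(\theta+\pi)-\tilde\nu(\theta)=2k-2\tilde\nu(\theta)\equiv2k\pmod4 .
\]
Thus $k-2-h$ is a nonnegative even integer, and
\begin{equation}
q(\theta):=\pm(\cos^2\theta+\sin^2\theta)^{(k-2-h)/2}\prod_{\tau\in[0,\pi)}\sin^{|j_\tau|/2}(\theta-\tau)
\end{equation}
is a form of degree $k-2$. At each jump both the sign of $q$ and the number $\ii^{\,\tilde\nu}=\pm1$ are multiplied by $(-1)^{j_\tau/2}$. We choose the overall sign so that they agree. On the real parts of $\gamma$ the integrand is then
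\[
\psi:=q\,p^{-1/2}=\ii^{\,\nu-\tilde\nu}\,|q|\,|p|^{-1/2}.
\]
It is positive on even arcs and purely imaginary on odd arcs.

Now shrink the semicircles. Near a zero $\theta_0$ the modulus of $\psi$ is comparable with $|\theta-\theta_0|^{-e/2}$. If $e\leq1$, the singularity is integrable and the semicircle contributes nothing in the limit. If $e=2$, then $\kappa$ is even and $\psi$ has a simple pole. At a rising zero $\nu-\tilde\nu$ equals $-1$ on the left and $1$ on the right, so the residue is $\ii c$ with $c>0$. The upper semicircle contributes $(-\ii\pi)(\ii c)=\pi c$. At a falling zero the residue is $-\ii c$ with $c>0$, and the lower semicircle again contributes $\pi c$.

So $L(q)$ is a sum of positive terms, one for each even arc and one for each zero with $e=2$. At least one such term is present, and $L(q)>0$.

\subsection{From a point to its chamber}

Condition (4) holds either at all points of $U$ or at none. To see this, surround each real zero of $p$ by a small disc and move $x$ slightly. Outside the discs no real zero appears and $\nu$ does not change. By Rouch\'e's theorem, the disc around a zero of order $\kappa$ still contains $\kappa$ zeros, and across it $\nu$ still changes by $\pm\kappa$. By Lemma~\ref{lem:zeros} this forces all these zeros to be real and of the same kind, rising or falling, as the original one. The number of real zeros and the values of $\nu$ on the turning arcs are thus locally constant, which proves the claim.

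It follows that (4) implies the vanishing of all derivatives of order $k-2$ on $U$, which is (2). Clearly (2) implies (1). If (1) holds, Corollary~\ref{cor:degree} shows that (3) holds at some point of $U$. Then (4) holds at that point, and hence at $x$. This completes the proof of Theorem~\ref{th:plane}. \qed

\subsection{Examples}

{\sl Higher rank numerical range.} By a theorem of Li and Sze \cite{LS}, the rank--$k$ numerical range of $H_1+\ii H_2$ consists of the points $x$ such that, for every unit vector $\omega$, the number $\omega\cdot x$ does not exceed the $k$-th largest eigenvalue of $\omega_1H_1+\omega_2H_2$. For $k=N/2$ its interior is the set where $p$ has no real zero. If this interior is not empty, the real shadow is a polynomial on it exactly when $N\equiv2\pmod4$. For $N=6$ it is constant there. For instance, let
\[
A=\bigoplus_{j=1}^3\rho_j\begin{pmatrix}1&\ii\\ \ii&-1\end{pmatrix},\qquad\rho_j>0 .
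\]
Then $p=\prod_j\big((\omega\cdot x)^2-\rho_j^2\big)$, and (\ref{eq:main1}) evaluated at $x=0$ gives
\[
f(x)=\frac1\pi\int_0^\infty\prod_{j=1}^3(s^2+\rho_j^2)^{-1/2}\,ds\qquad\text{for all }|x|<\min_j\rho_j .
\]

{\sl Diagonal matrices.} For $A=\mathrm{diag}(a_1,\dots,a_N)$ with $a_l\in\C$ the shadow is a bivariate generalized $B$--spline in the sense of \cite{DGPPZ}, and all zeros of $p$ are real. Rotate a line about $x$. A zero occurs whenever the line meets a knot $a_l$, and it is rising or falling according to which of the two rays meets the knot. Call a maximal sequence of successive knots met by the same ray a {\sl run}. The length of a run is the difference of two consecutive extrema of $\nu$, and each extremum is a sum of lengths of runs. Hence the spline is a polynomial near $x\notin\Sigma$ if and only if all runs have even length. This is the planar form of the rule of every second interval. For example, six knots placed in pairs close to the vertices of a triangle give a constant density near its centroid.

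{\sl Complex shadow.} Identify $\C^k$ with $\R^{2k}$. The complex shadow of a matrix of order $k$ becomes a real shadow for which every eigenvalue of $M(\theta)$ is doubled. Then $p\geq0$, so case (a) and odd arcs do not occur. Condition (4) reduces to the reality of all zeros of $p$, which is the condition of Gallay and Serre \cite{GS}. The two preceding examples show that for real shadows this condition is neither necessary nor sufficient.

\section{Polynomial pieces in any dimension}\label{sec:higher}

For general $m$ the criterion is topological. Let $N$ be even and let $n:=N-1-m\geq1$. For $u\in\C^N$ and $x\in\C^m$ put $Q_0=u^\T u$ and $Q_{j,x}=u^\T(H_j-x_jI)u$, and define
\[
V_x:=\{Q_{1,x}=\dots=Q_{m,x}=0\}\subset\C P^{N-1}.
\]
We call $x$ {\sl nonsingular} if the differentials of these $m$ forms are independent at every point of $V_x$. The remaining points form an algebraic subset of $\C^m$. The set $Y:=V_x\cap\{Q_0=0\}$ does not depend on $x$.

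The formula $\Phi_j=u^\T H_ju/Q_0$ extends $\Phi$ to $\C P^{N-1}\setminus\{Q_0=0\}$, with fibers $V_x\setminus Y$. On this set consider the nowhere vanishing holomorphic form
\[
\Omega:=\frac{\sigma}{Q_0^{\,k}},\qquad
\sigma:=c_N\sum_{l=1}^N(-1)^{l-1}u_l\,du_1\wedge\dots\wedge\widehat{du_l}\wedge\dots\wedge du_N ,
\]
where $c_N$ is chosen so that $\Omega$ induces the uniform probability measure on $\R P^{N-1}$. For $x$ in an inner chamber the real part $R_x$ of $V_x$ is a compact $n$--manifold. We orient it by the Gelfand--Leray form $\Omega/d\Phi$, and then
\begin{equation}\label{eq:period}
f(x)=\int_{R_x}\Omega/d\Phi .
\end{equation}
Since $\Phi$ is a submersion near $R_x$, this cycle can be moved continuously into the fibers over a small complex ball around $x$. The integral is holomorphic in that ball \cite{AGV}, so $f$ is analytic on the chamber. Over the nonsingular points of the ball, which form a connected set, the varieties $V_x$ form a locally trivial family. Therefore the vanishing of the class $[R_x]\in H_n(V_x;\Q)$ does not depend on the choice of a nonsingular point in the chamber.

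If $x$ runs over a complex line $\ell\subset\C^m$, the varieties $V_x$ belong to a pencil of quadric sections of an intersection $Z$ of $m-1$ quadrics. The base locus is $Y$, and the member at infinity is $Z\cap\{Q_0=0\}$. We call $H$ {\sl generic} if, for some $\ell$, the variety $Z$ is a smooth complete intersection and the pencil is a Lefschetz pencil whose member at infinity is smooth. This condition is Zariski open in $(H,\ell)$. It is not empty, by Bertini's theorem and the existence of Lefschetz pencils \cite{La}, because every nondegenerate complex quadratic form is equivalent to $Q_0$. So all real tuples outside a proper algebraic subset are generic.

\begin{theorem}\label{th:higher}
Let $N\geq m+2$ be even, let $U$ be an inner chamber and let $x\in U$ be nonsingular.
\begin{enumerate}
\item[(i)] If $[R_x]=0$ in $H_n(V_x;\Q)$, then $f$ is a polynomial on $U$, of degree at most $N/2-m-1$.
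\item[(ii)] If $[R_x]\neq0$ and $H$ is generic, then $f$ is not a rational function on any nonempty open subset of $U$. If moreover $m$ is even, it is not an algebraic function there.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathcal{C}$ be the cycle swept out by $R_x$ when it is moved over a small torus $|x_j'-x_j|=\varepsilon$. We have $\Phi_j-x_j=Q_{j,x}/Q_0$, so (\ref{eq:period}) and Cauchy's formula give
\[
\partial^\alpha f(x)=\frac{\alpha!}{(2\pi\ii)^m}\int_{\mathcal{C}}
\frac{Q_0^{\,|\alpha|+m-k}\,\sigma}{\prod_jQ_{j,x}^{\,\alpha_j+1}} .
\]
For $|\alpha|\geq k-m$ there is no pole along $Q_0=0$. The form is then holomorphic and closed on the complement $X$ of the union of the $m$ quadrics $Q_{j,x}=0$. The class of $\mathcal{C}$ in $X$ is the image of $[R_x]$ under Leray's iterated tube homomorphism $H_n(V_x;\Q)\to H_{N-1}(X;\Q)$ \cite{Ler}, so it is zero. All derivatives of order at least $k-m$ thus vanish at $x$, and $f$ is analytic on $U$.

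(ii) Suppose that $f$ is rational, or that $m$ is even and $f$ is algebraic, on an open subset of $U$. The real lines which meet this subset are Zariski dense among all lines. We can therefore choose one, $\ell$, which has the properties in the definition of genericity and along which $f$ is still rational, respectively algebraic. We may assume that $x$ is a nonsingular point of $\ell$ in this subset.

Let $t$ be a coordinate on the complexified line, let $t_i$ be the values at which $V_t$ has a node, and let $\delta_i\subset V_x\setminus Y$ be a distinguished system of vanishing cycles. Away from the $t_i$ the pairs $(V_t,Y)$ form a locally trivial family, so (\ref{eq:period}) continues analytically along every path avoiding these points. The nodes lie outside $Y$, and the Picard--Lefschetz formula holds in $V_t\setminus Y$. Continuation along the loop around $t_i$ thus adds to $f$ the function
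\begin{equation}\label{eq:var}
\pm\langle R_x,\delta_i\rangle\int_{\delta_i(t)}\Omega/d\Phi ,
\end{equation}
where the bracket is the intersection number. Since $\Omega$ does not vanish at the node, the integral is asymptotic to a nonzero multiple of $(t-t_i)^{(n-1)/2}$ as $t\to t_i$ \cite{AGV}. In particular it is not identically zero.

A rational function is single--valued, so in the rational case $\langle R_x,\delta_i\rangle=0$ for all $i$. If $m$ is even, then $n$ is odd and the loop preserves $\delta_i$. Running through it $j$ times adds $j$ times the function (\ref{eq:var}). An algebraic function has finitely many branches, so again $\langle R_x,\delta_i\rangle=0$ for all $i$.

We use three theorems of Lefschetz \cite{La}, all with rational coefficients. The vanishing cycles span the kernel of $H_n(V_x)\to H_n(Z)$. The intersection form is nondegenerate on this kernel. The map $H_n(Z)\to H_n(\C P^{N-1})$ is an isomorphism, since $n<\dim Z$. Now $R_x$ lies in $\R P^{N-1}$, and $H_n(\R P^{N-1};\Q)=0$ because $0<n<N-1$. So $[R_x]$ belongs to the kernel. It is also orthogonal to the kernel, whence $[R_x]=0$, a contradiction.
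\end{proof}

For $m=2$ we can combine this with Theorem~\ref{th:plane}.

\begin{corollary}
For a generic complex matrix of even order $N\geq4$, the density of the real shadow is transcendental on every inner chamber where neither (a) nor (b) holds.
\end{corollary}

\section{Entangled shadow of $4\times4$ matrices}\label{sec:ent}

For $N=4$ Proposition~\ref{prop:hyper} gives the density itself.

\begin{corollary}\label{cor:four}
Let $N=4$ and $m=2$, and let $x$ be a point of an inner chamber at which the real zeros of $p$ are simple. Put $\Delta(t):=\det\big(x_1I-H_1+t(x_2I-H_2)\big)$. Then
\begin{equation}\label{eq:four}
f(x)=\frac1{2\pi^2}\int_{\{t\in\R:\ \Delta(t)>0\}}\frac{dt}{\sqrt{\Delta(t)}} .
\end{equation}
\end{corollary}

\begin{proof}
Take $q=1$ in (\ref{eq:hyper}) and shrink the semicircles. Only the set where $p>0$ contributes. No matrix $M(\theta)$ is definite, because $x$ lies in the range of $\Phi$, so $\nu=2$ on this set. Use the period $\pi$ of $p$ and substitute $t=\tan\theta$.
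\end{proof}

It is shown in \cite{DGPPZ} that the shadow of any $4\times4$ matrix $A$ with respect to complex maximally entangled states of two qubits is the real shadow of $W^\dagger AW$, where
\[
W=\frac1{\sqrt2}\begin{pmatrix}0&0&1&\ii\\-1&\ii&0&0\\1&\ii&0&0\\0&0&1&-\ii\end{pmatrix}.
\]
Together with (\ref{eq:old}) this determines the entangled shadow of a generic Hermitian matrix. Whenever the entangled shadow is not carried by a line, its density is now given by (\ref{eq:hyper}), applied to $W^\dagger AW$. At points where the real zeros are simple it is the complete elliptic integral (\ref{eq:four}). By Corollary~\ref{cor:degree} it is not a polynomial on any open subset of its support, so the flat central segment of the Hermitian case has no planar counterpart.

\section{Concluding remarks}

The alternating sum (\ref{eq:old}) does not depend on diagonalization. Its intervals are the regions of constant inertia of a linear family of matrices, and its signs are powers of $\ii$ which count negative eigenvalues. In this form it holds for any $m$ real symmetric matrices of order $N>2m$ for which the integrals converge, and formula (\ref{eq:main1}) covers the remaining cases.

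For a single complex matrix, Corollary~\ref{cor:degree} and Theorem~\ref{th:plane} describe the polynomial pieces with no assumption of genericity. For $m\geq3$ the restrictions on parity and degree hold for all tuples, but we have proved the necessity of the homological condition only for generic ones. It remains open which criterion should replace it when the intersections of quadrics are singular throughout a chamber.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
For $\phi\in C_c^\infty(\R^m)$ the identity $\Gamma(a)w^{-a}=\int_0^\infty r^{a-1}e^{-rw}dr$ gives
\begin{equation}\label{eq:fourier}
\Big|\int\phi(y)\big(s+\ii\,\omega\cdot(x-y)\big)^{-a}\,dy\Big|
\leq\frac1{\Gamma(a)}\int_0^\infty r^{a-1}\,|\hat\phi(-r\omega)|\,dr ,
\end{equation}
which is bounded uniformly in $s$ and $\omega$. Since $f$ is smooth near $x$, the shadow is the sum of a measure with such a density $\phi$ and of a finite measure supported at a distance $\delta>0$ from $x$. It is therefore enough to bound $\int_{S^{m-1}}(s+\ii\,\omega\cdot y)^{-a}d\omega$ for $s>0$ and $|y|\geq\delta$. For $m=1$ this is immediate. For $m\geq2$ the integral is a constant multiple of
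\[
|y|^{-a}\int_{-1}^1\big(s/|y|+\ii t\big)^{-a}(1-t^2)^{(m-3)/2}\,dt .
\]
Split the weight into a function in $C_c^\infty(-1,1)$ and an integrable function which vanishes for $|t|<1/2$. The first part is bounded by the one--dimensional case of (\ref{eq:fourier}). In the second part $|s/|y|+\ii t|\geq1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Fix $x$ and let the matrices $x_jI-H_j$ be independent samples of the Gaussian orthogonal ensemble. Then $M_x(\eta)$ is distributed as $|\eta|$ times one such sample. The joint density of the eigenvalues of a sample is at most $C\prod_le^{-c\lambda_l^2}$ for some $C,c>0$. The mean value of $|\det(I+M_x(\eta))|^{-1/2}$ is therefore at most
\[
C\Big(\int_\R\big|1+|\eta|\lambda\big|^{-1/2}e^{-c\lambda^2}\,d\lambda\Big)^N\leq C'(1+|\eta|)^{-k}.
\]
This is integrable over $\R^m$ for $k>m$, so (\ref{eq:int}) holds almost surely.

For the second statement substitute $\eta=\omega/s$. The integral becomes
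\[
\int_{S^{m-1}}\int_0^\infty s^{k-m-1}\prod_{l=1}^N|s+\lambda_l(\omega)|^{-1/2}\,ds\,d\omega ,
\]
where $\lambda_l(\omega)$ are the eigenvalues of $M_x(\omega)$. They are separated uniformly in $\omega$, so the product is at most $C\sum_l|s+\lambda_l(\omega)|^{-1/2}$. For large $s$ the integrand is $O(s^{-m-1})$. Hence the part $s\geq\delta$ is finite for every $\delta>0$.

For small $s$ the integral of $|s+\lambda_l(\omega)|^{-1/2}$ over $S^{m-1}$ is bounded. If $m=1$, this is because no $\lambda_l$ vanishes. If $m=2$, the zeros of $\lambda_l$ are simple by Lemma~\ref{lem:zeros}, and near each of them $\lambda_l$ can be taken as the variable of integration. Since $k>m$, the part $s<\delta$ is finite as well.
\end{proof}

\end{document}
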